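# Do Decidable Monadic Datalog Queries Make Chase Termination Decidable? If Linear Rules May Be Added, Only the Restricted Chase Escapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larroque and Manière built a decidable class of existential rule sets with decidable conjunctive query entailment and undecidable chase termination. They asked whether decidable entailment for a stronger query language would rule this out. We answer the question for classes that are closed under adding linear rules. For the restricted chase, no query language that is decidable under linear rules helps: termination of all fair derivations is $\Pi^1_1$-complete already for rule sets logically equivalent to the single rule $\mathsf{Brake}(x)\to\mathsf{Real}(x)$. For the oblivious, semi-oblivious and core chases, decidable entailment of monadic Datalog queries implies decidable termination in every such class. The main step decides termination of these three variants for every rule set that is logically equivalent to a clique-frontier-guarded one, whatever the shape of its own rules.

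## 1 Introduction

Existential rules let a database be queried together with general knowledge about its domain. Their basic tool is the chase, which adds facts until it reaches a universal model. Its oblivious, semi-oblivious, restricted and core variants differ in how much redundancy they avoid. In general, both entailment of Boolean conjunctive queries (BCQs) and chase termination are undecidable [4, 9, 11].

On classes designed for query answering, termination has often turned out to be decidable. For guarded rules, there are such results for the oblivious and semi-oblivious chases [6] and for the core chase [13]. For the restricted chase, there are results for single-head guarded rules [12] and for linear rules [10].

Larroque and Manière [18] showed that this is not automatic. They constructed a *concrete* class, that is, one with decidable membership, in which BCQ entailment is decidable while termination of all four variants and membership in the bounded treewidth class *bts* are not. They then asked for a homomorphism-closed query language whose decidable entailment would guarantee decidable termination.

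Their class consists of fixed simulations of counter machines, to which no rule can be added. In contrast, the linear, guarded and frontier-guarded classes are all *closed under adding linear rules*. How much of their theorem survives in classes with this property?

**Theorem 1.** *Let $\mathcal C$ be a class of rule sets that is closed under adding linear rules and has decidable entailment of monadic Datalog queries. Then:*

1. *termination of the oblivious, semi-oblivious and core chases is decidable in $\mathcal C$;*
2. *every knowledge base with a rule set from $\mathcal C$ has a universal model of finite treewidth;*
3. *termination of the restricted chase can be undecidable in $\mathcal C$, even if $\mathcal C$ is concrete.*

If $\mathcal C$ is also closed under adding monadic Datalog rules, decidable BCQ entailment is enough for the hypothesis. Theorem 1 rests on two results about rule sets whose meaning is simple but whose syntax is arbitrary. The first is a lower bound.

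**Theorem 2.**

1. *There is a concrete class of rule sets, all logically equivalent to $\mathsf{Brake}(x)\to\mathsf{Real}(x)$, in which it is $\Pi^1_1$-complete whether every fair restricted derivation from every database is finite.*
2. *There is a concrete class of rule sets, each effectively equivalent to a set of monadic Datalog rules, in which it is undecidable whether every database has some finite fair restricted derivation.*

The second shows that no such example exists for the other variants.

**Theorem 3.** *For rule sets promised to be logically equivalent to a finite set of clique-frontier-guarded rules, termination of the oblivious, semi-oblivious and core chases is decidable, both on a given database and on all databases.*

Theorem 3 does not reduce to [6] by replacing the rules with equivalent ones, because equivalence does not preserve semi-oblivious termination. For instance, the rules
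$$\mathsf E(s,s),\mathsf E(s,y)\to\exists z\ \mathsf E(s,z),\mathsf E(z,y)\qquad\text{and}\qquad \mathsf E(s,x),\mathsf E(s,y)\to\exists z\ \mathsf E(z,x),\mathsf E(z,y)$$
are tautologies, yet their semi-oblivious chase from $\mathsf E(w,w)$ has infinite treewidth.

Sections 3 and 4 prove Theorem 2. For unrestricted rule sets, $\Pi^1_1$-completeness is due to Carral, Gerlach, Larroque and Thomazo [7]. We borrow their idea of repeatedly renewing the emergency brake of [16], and arrange that the whole simulation is logically redundant.

Section 5 proves Theorem 3 and the rest of Theorem 1. Its preparatory part splits rule heads as Bárány, Benedikt and ten Cate do [2], and uses the familiar conflict between guards and products [5]. Its main part extracts, from an infinite chase of such a rule set, an infinite derivation of finite treewidth.

## 2 Preliminaries

**Rules and queries.** A *rule* has the form $B\to\exists\bar z\,H$, where the body $B$ and the head $H$ are finite non-empty sets of atoms without constants or equality. Its *frontier* consists of the variables common to $B$ and $H$. It is *linear* if $B$ is one atom, and *monadic Datalog* if $\bar z$ is empty and $H$ is one unary atom. Rule sets are finite. A *database* is a finite set of ground atoms, and a *knowledge base* is a rule set with a database.

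A *monadic Datalog query* is a finite set of monadic Datalog rules with fresh head predicates, one of which is $\mathsf{Goal}$. It is entailed if $\exists x\,\mathsf{Goal}(x)$ is entailed once its rules are added.

**The chase.** A *trigger* on an atom set is a rule together with a homomorphism from its body into the set. The restricted chase applies a trigger only if the homomorphism does not extend to the head. It then adds the head, with fresh nulls for $\bar z$. A restricted derivation is *fair* if every trigger eventually becomes inapplicable.

Everywhere else we use Skolem terms, and we identify triggers that have the same rule and the same frontier image. The *output* of a trigger for a rule $\rho$ with frontier image $\bar t$ is the instantiated head, with $f_{\rho,z}(\bar t)$ for each $z\in\bar z$. An unqualified *derivation* adds the outputs of distinct triggers one at a time.

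We write $\mathsf{Sk}(\mathcal R,A)$ for the closure of $A$ under outputs, where the terms of $A$ are treated as constants. This is the result of the semi-oblivious chase, and it is a universal model. Any homomorphism from a stage of a derivation into a model extends to the later stages. We use three standard facts.

- The semi-oblivious chase terminates on all databases iff it does on the *critical* database, which contains every atom over one constant [19].
- The oblivious chase is the semi-oblivious chase of the equivalent rule set obtained by copying each body into its head.
- The core chase terminates iff a finite universal model exists [9].

**Guards and width.** Two terms are *adjacent* in an atom set if they occur in a common atom. A rule is *clique-frontier-guarded* (*cfg*) if its frontier is a clique of its body; see [3] for clique guards. Linear, monadic Datalog and frontier-guarded rules [1] are cfg. The *width* of a derivation is the least width of a tree decomposition of its result in which each applied output fits in a bag.

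**Lemma 4.** *Applying a cfg trigger makes no two existing terms newly adjacent. Any tree decomposition extends by one new leaf, whose bag consists of the terms of the output.*

*Proof.* The frontier image is a clique, and every clique lies in a bag. ∎

**Proposition 5.** *Given $\mathcal R$, a database $I$ and $k$, one can decide whether $I$ has an infinite derivation of width at most $k$. If $\mathcal R$ is cfg, one can also decide BCQ entailment and the existence of a finite universal model.*

*Proof.* Consider monadic second-order logic with quantification over sets of terms and of atoms, and with a finiteness predicate. Its satisfiability over countable structures of treewidth at most $k$ is decidable, uniformly in $k$. This follows from Rabin's theorem by the usual encoding of tree decompositions [8, 20].

Record each applied trigger by an extra atom listing its frontier image and its new terms. Up to isomorphism, the results of derivations are then the structures containing $I$ in which:

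- each rule and frontier tuple have at most one extra atom, which comes with the corresponding head atoms;
- each term outside $I$ is listed as new exactly once, and no term of $I$ is;
- no proper subset of the atoms contains $I$ and is closed under applying the recorded triggers.

These conditions are expressible, which gives the first claim.

Requiring that every trigger be recorded defines $\mathsf{Sk}(\mathcal R,I)$. For cfg rules, Lemma 4 gives a computable bound on its width, so we can evaluate sentences on it, including BCQs.

Finally, a finite universal model exists iff some finite subset of $\mathsf{Sk}(\mathcal R,I)$ is a model containing $I$. Indeed, such a subset is universal. Conversely, the core of a finite universal model is a model, and it embeds into every universal model. ∎

### 2.1 Automata and Machines

Let $\mathcal A$ be a nondeterministic finite automaton over $\Gamma\times\Gamma$, with $\#\in\Gamma$, whose initial state $p_0$ has no incoming transition. For $u,v\in\Gamma^*$, write $u\vdash v$ if $\mathcal A$ accepts $(u',v)$, where $u'$ is the prefix of length $|v|$ of $\mathrm{reverse}(u)\#^\omega$. Call $\mathcal A$ *perpetual* if there is an infinite sequence $u_0\vdash u_1\vdash\cdots$.

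**Proposition 6.** *Being perpetual is $\Sigma^1_1$-hard.*

*Proof.* A relation on words is *automatic* if a finite automaton recognizes it by reading both words synchronously, with padding. It is $\Sigma^1_1$-hard whether an automatic relation $E$ has an infinite path, even for successor relations of trees [17]. We may assume $E\subseteq\Delta^+\times\Delta^+$, where $\#,\triangleright,\triangleleft\notin\Delta$. Let $\mathcal A$ accept the equal-length pairs of the forms
$$(\triangleright\#^i x\#^{j+1},\ \#^{i+1}y\#^{l}\triangleleft)\ \text{ with }(x,y)\in E,\qquad(\triangleleft\#^i x\#^{j+1},\ \#^{i+1}x\#^{l}\triangleright)\ \text{ with }x\in\Delta^+.$$
The two forms alternate along any $\vdash$-sequence. The first performs an $E$-step, and the second undoes the reversal. ∎

A deterministic Turing machine is *immortal* if it has an infinite run from some configuration, with an arbitrary state and arbitrary contents on the whole infinite tape. Immortality is undecidable [15]. So is halting of two-counter machines started with empty counters.

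## 3 The Rule Set

We associate a rule set $\mathcal R_{\mathcal A}$ with each automaton $\mathcal A$. Its chase writes the words $u_i$ as rows of cells.

The atom $\mathsf P_{p,a}(x,x',\beta,\gamma)$ says that cell $x$ has state $p$, letter $a$ and predecessor $x'$. Here $\beta$ is the brake of the current row and $\gamma$ is the brake of the next one. The atom $\mathsf{Rd}(x,r,\beta)$ points to the cell $r$ of the previous row that is to be read next.

Let $\mathsf{Serv}(x,\beta,\gamma)$ be the set of all $\mathsf P$- and $\mathsf{Rd}$-atoms whose second argument is in $\{x,\beta,\gamma\}$ and whose other arguments are in $\{\beta,\gamma\}$. These *service atoms* allow a brake to imitate a cell.

The first rule is
$$\mathsf{Brake}(\beta)\to\mathsf{Real}(\beta).\tag{pull}$$
For each final state $p$ and each letter $e$, there is a rule
$$\begin{aligned}&\mathsf P_{p,e}(x,x',\alpha,\beta),\ \mathsf{Real}(x),\ \mathsf{Brake}(\beta),\ \mathsf{Serv}(x,\alpha,\beta)\\&\quad\to\exists y,\gamma\ \ \mathsf P_{p_0,\#}(y,y,\beta,\gamma),\ \mathsf{Rd}(y,x,\beta),\ \mathsf{Real}(y),\ \mathsf{Brake}(\gamma),\ \mathsf{Serv}(y,\beta,\gamma).\end{aligned}\tag{start}$$
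For each transition from $p$ to $p'$ labelled $(a,b)$, each state $q$ and each letter $e$, there is a rule
$$\begin{aligned}&\mathsf P_{p,e}(x,x',\beta,\gamma),\ \mathsf{Rd}(x,r,\beta),\ \mathsf P_{q,a}(r,r',\alpha,\beta),\\&\mathsf{Real}(x),\ \mathsf{Real}(r),\ \mathsf{Brake}(\beta),\ \mathsf{Serv}(x,\beta,\gamma),\ \mathsf{Serv}(r',\alpha,\beta)\\&\quad\to\exists y\ \ \mathsf P_{p',b}(y,x,\beta,\gamma),\ \mathsf{Rd}(y,r',\beta),\ \mathsf{Real}(y),\ \mathsf{Serv}(y,\beta,\gamma).\end{aligned}\tag{step}$$

When discussing a trigger, we use the variable names for their images. The term $\beta$ is the *active brake* of a start or step trigger. A term $t$ is *real* if $\mathsf{Real}(t)$ is present.

**Lemma 7.** *A start or step trigger whose active brake is real is not applicable. Hence $\mathcal R_{\mathcal A}$ is logically equivalent to (pull).*

*Proof.* Map all existential variables to $\beta$. Every head atom other than $\mathsf{Real}(\beta)$ then occurs in the body. ∎

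## 4 Undecidability of Restricted Chase Termination

We show that $\mathcal R_{\mathcal A}$ has an infinite fair restricted derivation from some database iff $\mathcal A$ is perpetual. With Proposition 6, this gives the hardness in Theorem 2(1). Membership in $\Pi^1_1$ holds because being a fair restricted derivation is an arithmetical property of a sequence.

### 4.1 Non-Termination

**Lemma 8.** *If $\mathcal A$ is perpetual, some database has an infinite fair restricted derivation.*

*Proof.* Let $u_0\vdash u_1\vdash\cdots$ with $u_0=a_1\cdots a_m$, and let $p$ be a final state. The database is row $0$. It contains:

- $\mathsf{Brake}(\beta_1)$ and $\mathsf P_{p,\#}(y_0,y_0,\beta_0,\beta_1)$;
- $\mathsf P_{p,a_j}(y_j,y_{j-1},\beta_0,\beta_1)$ for $1\le j\le m$;
- $\mathsf{Real}(y_j)$ and $\mathsf{Serv}(y_j,\beta_0,\beta_1)$ for $0\le j\le m$.

In round $i\ge1$, apply (start) to the last cell of row $i-1$, with active brake $\beta_i$. This creates $\beta_{i+1}$ and the first cell of row $i$. Complete the row with (step), following an accepting run for $u_{i-1}\vdash u_i$. Then, if $i\ge2$, apply (pull) to $\beta_{i-1}$.

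We check that the start and step triggers are applicable. A witness for $y$ must be real and must begin an atom whose third argument is $\beta_i$. Such atoms begin with $\beta_{i-1}$, $\beta_i$, $\beta_{i+1}$ or a cell of row $i$, and these three brakes are not yet real. For (start), row $i$ is still empty. For (step), the witness must have the latest cell as its predecessor. Only the first cell could qualify, but its state is $p_0\neq p'$.

Every $\beta_i$ with $i\ge1$ eventually becomes real, so the derivation is fair by Lemma 7. ∎

### 4.2 Termination

Fix a restricted derivation from an arbitrary database. From now on, *cells* are the nulls created for $y$. A null created for $\gamma$ is a *fresh brake*, and it is a *child* of the active brake of its trigger. The *pair* of an applied start or step trigger, and of the cell it creates, is $(\beta,\gamma)$.

A step trigger takes its pair from an existing $\mathsf P$-atom. So, by induction:

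> (∗) The members of a pair are two database terms, or the same fresh brake, or a fresh brake and its parent.

In particular, no pair contains a cell. Each cell therefore begins exactly one $\mathsf P$-atom and one $\mathsf{Rd}$-atom. The remaining danger is that a brake that has become real takes over the role of a cell.

**Lemma 9.** *If an applied start or step trigger has a fresh active brake, then its term $x$ is a cell.*

*Proof.* Suppose not. When the trigger is applied, $x$ is real and $\beta$ is not, so $x\ne\beta$.

Consider any $\mathsf P$- or $\mathsf{Rd}$-atom that begins with $x$ and has $\beta$ as its third or fourth argument. It is derived, since $\beta$ is fresh. As $x$ is not a cell, it is a service atom of a trigger whose pair consists of $x$ and $\beta$. Its second argument $t$ is thus $x$, $\beta$ or a cell with such a pair, and $\mathsf{Serv}(t,x,\beta)$ is present.

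This applies to the first body atom. Hence all $\mathsf P$- and $\mathsf{Rd}$-atoms over $\{x,\beta\}$ are present. For (start), the assignment $y\mapsto x$, $\gamma\mapsto\beta$ then satisfies the head, a contradiction.

For (step), we also get $\gamma\in\{x,\beta\}$. Apply the observation to $\mathsf{Rd}(x,r,\beta)$. Since $r$ is real, there are two cases.

- If $r=x$, the observation applies to $\mathsf P_{q,a}(r,r',\alpha,\beta)$ and gives $\mathsf{Serv}(r',x,\beta)$.
- If $r$ is a cell whose pair consists of $x$ and $\beta$, then $\alpha=x$, and the body gives $\mathsf{Serv}(r',x,\beta)$.

In both cases $y\mapsto x$ satisfies the head, again a contradiction. ∎

**Lemma 10.** *If the derivation is fair and infinite, then $\mathcal A$ is perpetual.*

*Proof.* By fairness and Lemma 7, each term is the active brake of finitely many applied triggers. So there are infinitely many fresh brakes. König's lemma gives fresh brakes $\beta_1,\beta_2,\dots$, each a child of the previous one.

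Consider a cell with pair $(\beta,\gamma)$, where $\beta$ is fresh. By Lemma 9, following predecessors leads through cells with the same pair to a cell created by (start). That cell was created together with $\gamma$, so $\gamma$ is a child of $\beta$.

For $i\ge2$, let $x_i$ be the term $x$ of the trigger that created $\beta_{i+1}$. It is a cell with a final state and a pair $(\alpha,\beta_i)$. By (∗), $\alpha$ is fresh, so $\alpha=\beta_{i-1}$. Let $\#u_i$ be the word on the chain of cells ending in $x_i$.

The chain ending in $x_{i+1}$ begins with the cell created together with $\beta_{i+1}$, which points to $x_i$. Each step follows a transition, reads the cell pointed to, and moves the pointer to its predecessor. The letters read therefore form a prefix of $\mathrm{reverse}(u_i)\#^\omega$. Hence $u_i\vdash u_{i+1}$ for all $i\ge2$. ∎

This proves Theorem 2(1). The sets $\mathcal R_{\mathcal A}\cup\mathcal L$ with $\mathcal L$ linear form a concrete class closed under adding linear rules, and each member is equivalent to its linear part. So every query language that is decidable under linear rules is decidable in this class.

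### 4.3 Termination of Some Derivation

The chase of $\mathcal R_{\mathcal A}$ can always be stopped by applying (pull) first. Theorem 2(2) needs another construction. We use immortality, as was done for Datalog boundedness in [14].

Let $\mathcal M$ be a Turing machine. The atom $\mathsf C_{q,a}(c,l,r)$ describes a configuration $c$ with state $q$, scanned letter $a$, and stacks $l,r$ for the two sides of the tape. The atom $\mathsf A_a(r,r')$ says that $r$ has top $a$ and tail $r'$. Put
$$\mathsf{Sink}(s,x)=\{\mathsf C_{q,a}(s,s,x),\ \mathsf C_{q,a}(s,x,s),\ \mathsf A_a(s,x)\mid q\text{ a state},\ a\text{ a letter}\}.$$
For each right move $(q,a)\mapsto(q',b)$ and each letter $e$, the set $\mathcal R_{\mathcal M}$ contains the rule $\rho$:
$$\begin{aligned}&\mathsf C_{q,a}(c,l,r),\ \mathsf A_e(r,r'),\ \mathsf{Sink}(s,s),\ \mathsf{Sink}(s,l),\ \mathsf{Sink}(s,r')\\&\quad\to\exists c',l'\ \ \mathsf{Done}_\rho(c),\ \mathsf C_{q',e}(c',l',r'),\ \mathsf A_b(l',l),\ \mathsf{Sink}(s,l').\end{aligned}$$
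It also contains the *variant* in which $r$ and $r'$ are both replaced by $s$. Left moves are symmetric, and every rule has its own $\mathsf{Done}$ predicate.

Mapping both existential variables to $s$ shows that $\rho$ is equivalent to the monadic Datalog rule with the same body and head $\mathsf{Done}_\rho(c)$. A trigger is applicable exactly when this atom is missing.

**Lemma 11.** *If $\mathcal M$ is not immortal, all restricted derivations of $\mathcal R_{\mathcal M}$ are finite. Otherwise, some database has only infinite fair restricted derivations.*

*Proof.* No rule derives an atom $\mathsf A_a(t,t)$, so $s$ is always mapped to a database term. Among the $\mathsf C$- and $\mathsf A$-atoms, each null therefore begins exactly one.

Make an applied trigger the child of the trigger that created its term $c$, if there is one. Each term serves as $c$ at most once per rule. So this forest has finitely many roots and is finitely branching, and an infinite derivation has an infinite branch.

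Along a branch, each stack consists of nulls recording the visited tape cells, on top of some arbitrary term. A revisited cell thus returns the letter last written there. At a first visit, we declare the letter read to be the initial content of the cell. An infinite branch hence describes an infinite run.

Conversely, take an infinite run that starts in state $q$ on letter $a$. Use the database $\mathsf{Sink}(w,w)\cup\{\mathsf C_{q,a}(c_0,w,w)\}$. We show by induction that a fair derivation represents each configuration of the run by a new term $c$, with stacks of visited cells ending in $w$.

If the next move revisits a cell, choose the ordinary rule for the letter on that cell. Otherwise, choose the variant for the initial letter of the new cell. The chosen rule $\rho$ has exactly one trigger with this $c$. Only this trigger can derive $\mathsf{Done}_\rho(c)$, so fairness forces its application. ∎

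This proves Theorem 2(2). Closing either class of Theorem 2 under adding cfg rules gives a concrete class whose members are effectively equivalent to cfg sets. Monadic Datalog entailment is decidable there by Proposition 5, which proves Theorem 1(3).

## 5 Decidability for the Other Chase Variants

We first show that the rule sets of Theorem 1 satisfy the promise of Theorem 3, and then prove Theorem 3. Throughout, $k$ bounds the number of variables in a rule of the sets being chased.

### 5.1 From Decidable Entailment to Guards

A *pattern* is a finite atom set whose terms are divided into *unknowns* and *parameters*. A *match* is a homomorphism that fixes the parameters. The *pieces* of a pattern are its connected components, where two atoms are linked if they share an unknown. A pattern is *connected* if it has one piece.

A rule head is a pattern whose unknowns are the existential variables. A set $\mathcal R$ entails $B\to\exists\bar z\,H$ iff $H$ has a match in $\mathsf{Sk}(\mathcal R,B)$. Call an entailed rule *proper* if $H$ is connected and no such match sends an unknown to a term of $B$.

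**Lemma 12.** *If $\mathcal R$ entails $B\to\exists\bar z\,H$, there is a substitution $\sigma$ of some unknowns by terms of $B$ such that every piece of $\sigma(H)$ is the head of a proper rule with body $B$.*

*Proof.* Take a match that sends as many unknowns as possible to terms of $B$, and substitute these. The pieces can be matched independently, so maximality makes each of them proper. ∎

For a Skolem term $t$, let $N(t)$ be the set of terms in the output that creates $t$. For an initial term, let $N(t)=\{t\}$. Write $N^m$ for the $m$-fold iteration. Then $|N^m(t)|\le k^m$, and every initial term in $N^m(t)$ is a subterm of $t$.

**Lemma 13.** *Suppose that all proper rules with fewer than $n$ unknowns are cfg. Let $U=\mathsf{Sk}(\mathcal R,A)$ with $A$ countable. Let $H$ be a connected pattern with $n\ge1$ unknowns and with parameters in $A$, and suppose that no match of $H$ in $U$ sends an unknown to a term of $A$. Then, for every match $h$ and every unknown $z$, all parameters of $H$ lie in $N^n(h(z))$.*

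*Proof.* Fix a derivation of $U$ and a parameter $x$, and put $c=h(z)$. Choose a match $g$ with $g(z)=c$ and a set of unknowns $Z\ni z$ with $g(Z)\subseteq N^{|Z|-1}(c)$, so that $|Z|$ is as large as possible. Substitute $g$ on $Z$ in $H$. Since $H$ is connected, some piece $P$ of the result has among its parameters both $x$ and a term of $g(Z)$.

Let $t\in g(Z)$ be a last-created parameter of $P$, and let $U'$ be the stage just after its creation. The match of $P$ is derived from finitely many atoms of $U'$. So there is a finite $B'\subseteq U'$, containing the parameters of $P$, such that $\mathcal R$ entails the rule with body $B'$ and head $P$. All neighbours of $t$ in $B'$ lie in $N(t)$.

Apply Lemma 12 to this rule. As $P$ has fewer than $n$ unknowns, the parameters of each piece of $\sigma(P)$ form a clique of $B'$.

Suppose that $\sigma$ is non-empty. Since $P$ is connected, some piece contains both $t$ and $\sigma(z')$ for a substituted unknown $z'$. Thus $\sigma(z')\in N(t)\subseteq N^{|Z|}(c)$. The model $U$ contains $B'$, so it has a match of $\sigma(P)$. Changing $g$ accordingly on the unknowns of $P$ lets us add $z'$ to $Z$, a contradiction.

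So $\sigma$ is empty, the parameters of $P$ form a clique, and $x\in N(t)\subseteq N^n(c)$. ∎

**Lemma 14.** *If some proper rule of $\mathcal R$ is not cfg, there are a set $\mathcal L$ of linear rules and a database $I$ such that entailment of monadic Datalog queries by $\langle\mathcal R\cup\mathcal L,I\rangle$ is undecidable.*

*Proof.* Choose such a rule $B\to\exists\bar z\,H$ with the least number $n$ of unknowns. Let $x,y$ be distinct frontier variables that are not adjacent in $B$, and let $\bar r$ be the other variables of $B$. Write $B_{ij}$ and $H_{ij}$ for the results of replacing $x,y$ by $x_i,y_j$. Put $A=\bigcup_{i,j\in\mathbb N}B_{ij}$ and $U=\mathsf{Sk}(\mathcal R,A)$.

*A grid.* We construct a number $d$ and a conjunctive query $\mathsf{Grid}(z,u,v)$ with the following property:

> For all $i,j\ge d$, some term $c$ satisfies $\mathsf{Grid}(c,x_i,y_j)$, and no term does so for two such pairs.

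If $n=0$, then $H$ is one atom. Take $d=0$, let $\mathsf{Grid}$ be a fresh predicate, and put the rule $H\to\exists z\,\mathsf{Grid}(z,x,y)$ in $\mathcal L$. The property holds once this rule has been applied to $U$.

Let $n\ge1$. The map $x_i\mapsto x$, $y_j\mapsto y$ extends to a homomorphism $U\to\mathsf{Sk}(\mathcal R,B)$. By properness, no match of any $H_{ij}$ sends an unknown into $A$. Fix an unknown $z$, and let $E(c)$ be the set of pairs $(i,j)$ such that some match of $H_{ij}$ sends $z$ to $c$. Lemma 13 gives $|E(c)|\le k^{2n}$.

Choose $E=E(c)$ of maximum size. It is non-empty. Permutations of the $x_i$, and of the $y_j$, extend to automorphisms of $U$. So we may assume that $(d,d)\in E\subseteq\{0,\dots,d\}^2$ for some $d$.

Let $\mathsf{Grid}(z,u,v)$ be the conjunction of the $H_{ij}$ with $(i,j)\in E$, with $x_d,y_d$ replaced by $u,v$. The unknowns other than $z$ are renamed apart and quantified.

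Existence follows by symmetry. Now let $c'$ satisfy $\mathsf{Grid}(c',x_i,y_j)$ with $i,j\ge d$. Then $E(c')$ contains a copy of $E$ in which $(i,j)$ is the only pair with both coordinates at least $d$. By maximality, $E(c')$ equals this copy. This gives uniqueness.

*Generating $A$.* Let $I$ consist of the $B_{ij}$ with $i,j\le d$ and of the following atoms over fresh predicates:
$$\mathsf X(\bar r,x_d),\qquad\mathsf Y(\bar r,y_d),\qquad\mathsf{Par}(\bar r,x_0,\dots,x_d,y_0,\dots,y_d).$$
Let $B_x$ be the set of atoms of $B$ that contain $x$. Add to $\mathcal L$ the rule
$$\mathsf X(\bar r,x)\to\exists x'\ \mathsf X(\bar r,x'),\ \mathsf S_X(x,x'),\ B_x[x\mapsto x'],$$
with $\mathsf S_X$ fresh, and the analogous rule for $y$. No atom of $B$ contains both $x$ and $y$. So, up to isomorphism, $\mathsf{Sk}(\mathcal R\cup\mathcal L,I)$ is $U$ together with atoms over the fresh predicates. In it, $\mathsf X$ marks the $x_i$ with $i\ge d$, and $\mathsf S_X$ is their successor relation. The same holds for the $y_j$.

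*The query.* Given a two-counter machine, use one unary predicate per state. Every rule binds the parameters through a $\mathsf{Par}$-atom. One rule derives the initial state on $z$ from $\mathsf{Grid}(z,x_d,y_d)$. A transition from $q$ to $q'$ becomes
$$q(z),\ \mathsf X(\bar r,u),\ \mathsf Y(\bar r,v),\ \mathsf{Grid}(z,u,v),\ \mathsf{Grid}(z',u',v'),\ \dots\ \to\ q'(z'),$$
completed as follows. A zero test identifies $u$ with $x_d$, and a non-zero test asks for an $\mathsf S_X$-predecessor of $u$. An update adds $\mathsf S_X(u,u')$, adds $\mathsf S_X(u',u)$, or identifies $u'$ with $u$. The second counter is treated alike.

By the grid property, $q$ is derived on the terms for $(d+i,d+j)$ iff the configuration $(q,i,j)$ is reachable. Take the halting state as $\mathsf{Goal}$. ∎

Now let $\mathcal R$ belong to a class as in Theorem 1. By Lemma 14, all its proper rules are cfg. By Lemma 12, it is equivalent to a finite set of them. Lemma 4 then gives Theorem 1(2), and Theorem 1(1) will follow from Theorem 3.

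### 5.2 The Oblivious and Semi-Oblivious Chases

Fix a set $\mathcal R$ that is equivalent to a cfg set, and a database $I$. By the facts in Section 2, it suffices to decide whether $\mathsf{Sk}(\mathcal R,I)$ is finite. We first add an equivalent cfg set without changing the answer.

**Lemma 15.** *One can compute a cfg set $\mathcal G$ equivalent to $\mathcal R$ such that $\mathsf{Sk}(\mathcal R\uplus\mathcal G,I)$ is finite iff $\mathsf{Sk}(\mathcal R,I)$ is. Here $\mathcal G$ has its own Skolem symbols.*

*Proof.* Find an equivalent cfg set $\mathcal G_0$ by enumerating first-order proofs. By Proposition 5, we can then decide which rules $\mathcal R$ entails. So Lemma 12 effectively gives a set $\mathcal G$ of proper rules that is equivalent to $\mathcal R$.

Every proper rule $B\to\exists\bar z\,H$ is cfg. If it has no unknowns, this is because $\mathcal G_0$ creates no adjacency between terms of $B$. Otherwise, decompose $\mathsf{Sk}(\mathcal G_0,B)$ by Lemma 4, with the terms of $B$ as the root bag. This structure is homomorphically equivalent to $\mathsf{Sk}(\mathcal R,B)$ over $B$. So $H$ has a match in it, and the match sends all unknowns to new terms. By connectedness, the match lies in one subtree below the root. The parameters then belong to the frontier image at the top of that subtree, which is a clique of $B$.

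We now define a homomorphism $g:\mathsf{Sk}(\mathcal R\uplus\mathcal G,I)\to\mathsf{Sk}(\mathcal R,I)$ that never decreases the depth of a term. We proceed along a derivation.

- For an $\mathcal R$-trigger, put $g(f(\bar t))=f(g(\bar t))$.
- For a $\mathcal G$-trigger with body $B$ and body map $\pi$, choose a match $h$ of its head in $\mathsf{Sk}(\mathcal R,B)$. Send the term created for $z$ to $h(z)$, with each variable $v$ of $B$ replaced by $g(\pi(v))$.

In the second case, $h(z)$ is a Skolem term, and by Lemma 13 it contains every frontier variable. So depth does not decrease. There are finitely many terms of each depth, so if the first chase is infinite, the second is too. The converse holds by inclusion. ∎

A *layered sequence* starts with $W_0=\mathsf{Sk}(\mathcal G,I)$. It obtains $W_m$ from $W_{m-1}$ by applying one new $\mathcal R$-trigger $\tau_m$ that has an existential variable, and then closing under $\mathcal G$. Every $W_m$ is a model of $\mathcal G$, and hence of $\mathcal R$.

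Let $F_m$ be the frontier image of $\tau_m$. Let $D_m$ be the set of terms that first occur in $W_m$.

**Lemma 16.** *For $m\ge1$, there is a homomorphism $r_m:W_m\to W_{m-1}$ that fixes $W_{m-1}$. The frontier image of every $\mathcal G$-trigger applied in step $m$ contains a term $t\in D_m$ and lies in $N(t)$.*

*Proof.* Since $W_{m-1}$ is a model, its identity map extends to $W_m$.

If the frontier image of a $\mathcal G$-trigger lies in $W_{m-1}$, then $r_m$ shows that the trigger was already available there. It was thus applied earlier. For any other $\mathcal G$-trigger, let $t\in D_m$ be a last-created term of its frontier image. This image is a clique. By Lemma 4, its terms were already adjacent to $t$ when $t$ was created. ∎

In particular, every term of $D_m$ has a subterm created by $\tau_m$.

The maps $r_m$ allow us to omit layers. To follow what then happens to a term, define its *trace* by
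$$\mathrm{tr}(t)=\{0\}\ \text{ for }t\in D_0,\qquad \mathrm{tr}(t)=\{m\}\cup\mathrm{tr}(r_m(t))\ \text{ for }t\in D_m,\ m\ge1.$$
For positive $m$ and $m'$, write $m\Rightarrow m'$ if $m'\in\mathrm{tr}(t)$ for some $t\in F_m$. This implies $m'<m$.

**Lemma 17.** *Let $s_L\Rightarrow\dots\Rightarrow s_1$, and put $s_0=0$. There is a layered sequence $W'_0,\dots,W'_L$ and a homomorphism $h:W_{s_L}\to W'_L$ such that $F'_j=h(F_{s_j})$ for all $j\ge1$. Moreover, $h(t)\in D'_i$ for the largest $i$ with $s_i\in\mathrm{tr}(t)$.*

*Proof.* Start with the identity on $W_0$, and extend it to $W_m$ for $m=1,\dots,s_L$. If $m$ is not among the $s_j$, use $h\circ r_m$. This respects the claim on traces.

Let $m=s_j$. The image of $\tau_m$ is a trigger $\tau'_j$ on $W'_{j-1}$, and we check that it is new. This is clear for $j=1$. For $j>1$, its frontier image meets $D'_{j-1}$ because $s_j\Rightarrow s_{j-1}$, whereas those of the earlier $\tau'_i$ do not.

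Apply $\tau'_j$, close under $\mathcal G$, and extend $h$ to $D_m$ by $h(f(\bar t))=f(h(\bar t))$. By induction along step $m$, each output is sent to the output of the image trigger. So $h$ is a homomorphism into $W'_j$. Every term of $h(D_m)$ has a subterm created by $\tau'_j$, and thus lies in $D'_j$. ∎

**Proposition 18.** *If $\mathsf{Sk}(\mathcal R\uplus\mathcal G,I)$ is infinite, then $I$ has an infinite $(\mathcal R\uplus\mathcal G)$-derivation of finite width.*

*Proof.* Suppose first that some layered sequence contains an infinite $W_m$. The first such set arises from a finite derivation followed by cfg triggers only, and Lemma 4 applies. So assume that all sets in all layered sequences are finite.

Call a layered sequence *$c$-thin* if $F_j\subseteq D_0\cup D_{j-c}\cup\dots\cup D_{j-1}$ for all $j$, ignoring negative indices. We show that, for some $c$, there are arbitrarily long $c$-thin sequences.

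Choosing the $\tau_m$ fairly gives an infinite layered sequence that exhausts the chase. Let the parent of $m\ge1$ be the largest $m'$ such that $F_m$ meets $D_{m'}$, or $0$ if $F_m$ is empty. Each $m'$ has finitely many children, since $W_{m'}$ is finite. König's lemma gives positive indices $m_1<m_2<\cdots$ with $m_{j+1}\Rightarrow m_j$. Consider the $\Rightarrow$-distances from $m_j$ to $m_i$, for $i<j$.

*Case 1: the distances are unbounded.* A shortest path has no shortcuts. So Lemma 17 turns arbitrarily long shortest paths into arbitrarily long $1$-thin sequences.

*Case 2: the distances are at most $d$.* For $i<j$, fix a path of length at most $d$ from $m_j$ to $m_i$. Let $P_{ij}$ be the set of its vertices other than $m_i$. Enumerate the at most $dk$ terms of the sets $F_m$ with $m\in P_{ij}$ as $t_{ij}^1,t_{ij}^2,\dots$. Colour each quadruple $a<b<i<j$ by
$$\{e\mid \mathrm{tr}(t_{ij}^e)\cap P_{ab}\ne\emptyset\}.$$
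There are finitely many colours, so Ramsey's theorem gives an infinite homogeneous set $i_1<i_2<\cdots$.

Put $Q_l=P_{i_li_{l+1}}$. For every $L$, the set $S=Q_1\cup\dots\cup Q_L$, read in decreasing order, is a $\Rightarrow$-path. Let $m\in Q_l$ and $t\in F_m$. If $\mathrm{tr}(t)$ meets some $Q_{l'}$ with $l'\le l-2$, then it meets $Q_{l-2}$ by homogeneity. So the largest element of $\mathrm{tr}(t)\cap S$, if there is one, is among the $3d$ elements of $S$ just below $m$. Lemma 17 gives a $3d$-thin sequence of length at least $L$.

In both cases, the finite $c$-thin sequences form an infinite, finitely branching tree for some $c$. Hence there is an infinite $c$-thin sequence. It remains to bound its width.

For each $j\ge1$, Lemma 16 arranges the outputs of step $j$ into a tree of bags, rooted at the output of $\tau_j$. These bags have size at most $k$ and lie within $D_j\cup F_j$. Add $D_0\cup F_j\cup\dots\cup F_{j+c}$ to every bag of step $j$, and join the roots of consecutive steps.

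If a term of $D_i$, $i\ge1$, belongs to $F_j$, it now occurs throughout steps $j-c,\dots,j$. By thinness, this interval contains $i$. So the occurrences of each term are connected. We obtain a tree decomposition with bags of size at most $|D_0|+(c+2)k$. ∎

The algorithm is now immediate. Run the semi-oblivious chase of $\mathcal R\uplus\mathcal G$ on $I$. In parallel, use Proposition 5 to test for an infinite derivation of width at most $1,2,3,\dots$. By Proposition 18, exactly one of the two searches halts. Lemma 15 transfers the answer to $\mathcal R$.

### 5.3 The Core Chase

Core chase termination depends only on the models of the rules, so we may replace $\mathcal R$ by $\mathcal G$ and ignore all other predicates. Proposition 5 decides termination on a given database. The next lemma reduces termination on all databases to finitely many such tests, and completes the proof of Theorem 3.

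**Lemma 19.** *From a cfg set $\mathcal G$, one can compute a number $b$ such that, if all databases with at most $b$ atoms have finite universal models, then all databases do.*

*Proof.* Let $I$ be a database and $U=\mathsf{Sk}(\mathcal G,I)$. Let $C$ range over the cliques of $I$ with at most $k$ terms, including the empty one. Classify the subsets of $U$ that have at most $k$ terms up to isomorphism over $C$, and let $I_C$ be the union of one representative per class. Its size has a computable bound $b$ that does not depend on $I$.

Treat $I_C$ as a database, and let $V_C\supseteq I_C$ be a finite universal model for it. It maps into $U$, fixing $C$. Rename its terms outside $C$ to fresh nulls, and put $V=I\cup\bigcup_CV_C$. Then $V$ is finite, and there is a homomorphism $g:V\to U$ that fixes $I$. It suffices to show that $V$ is a model.

Consider a trigger on $V$. Its frontier image $K$ is a clique of $V$. If $K$ contains a fresh null of some $V_C$, then all of $K$ lies in that $V_C$. Otherwise $K$ is a clique of $I$, and we take $C=K$.

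The body atoms that are mapped outside $V_C$ share only terms of $C$ with $V_C$. Their image under $g$ has at most $k$ terms, so it has a copy over $C$ in $V_C$. Redirecting these atoms to that copy gives a trigger on $V_C$ with the same frontier image. Its head is satisfied in the model $V_C$, and hence in $V$. ∎

## 6 Conclusion

In classes closed under adding linear rules, the theorem of Larroque and Manière splits in two. For the restricted chase it can be strengthened to the highest possible degree of undecidability, with rule sets equivalent to one unary inclusion. For the oblivious, semi-oblivious and core chases it fails, provided that monadic Datalog entailment is decidable.

Our decision procedure gives no complexity bound, and our treewidth statement concerns universal models rather than the result of a particular chase variant. We do not know whether decidable BCQ entailment can replace decidable monadic Datalog entailment in Theorem 1(1) when only linear rules may be added.
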